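# The Exponent 1/(2−p) Is Optimal for High-Probability Regret After Arrival in Champion–Challenger AutoML

Claude

*Autonomous unpublished manuscript*

## Abstract

ChaCha (Wu et al., 2021) tunes an online learner with $b$ live models and no saved states. For learners whose error after $n$ examples is about $\kappa n^{p-1}$, its regret bound has one term with exponent $p$ and another with exponent $1/(2-p)$. We study when the second term is needed. We keep ChaCha's promotion test and oracle calls, allow any scheduler, and count regret over the $n$ rounds after the optimal configuration is proposed. The data are i.i.d., the learners are black boxes, and the oracle may withdraw suboptimal proposals to keep the challenger pool small.

For pools of polylogarithmic size, two live models suffice for regret $\tilde O(\kappa^* n^p+(\bar\kappa n)^{1/(2-p)})$ with high probability, however late the proposal comes. Here $\kappa^*$ is the complexity of the optimal configuration and $\bar\kappa$ is the largest complexity of another champion. Our main result is a matching lower bound. Over horizon $T$ and at failure probability below $1/T$, no scheduler with fixed $b$ can keep the first term and improve the second by more than polylogarithmic factors. The exponent stays optimal for all $b=o(\log T/\log\log T)$. With three live models and saved states, the second term disappears.

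## 1 Introduction

**Motivation.** A champion–challenger system does not begin with its best configuration. An oracle suggests alternatives whenever the champion changes, so the best one may be suggested after the system has run for a long time. An operator then wants to know how soon that suggestion pays off.

Wu et al. (2021) introduced this setting and the ChaCha algorithm. For a pool of at most $K$ challengers, they state the high-probability regret bound

$$\tilde O\Big(\tfrac Kb\,\kappa^* T^p+\bar\kappa\, T^{1/(2-p)}\Big).\tag{1}$$

At $p=1/2$ the two terms grow as $\sqrt T$ and $T^{2/3}$. Their analysis assumes that the optimal configuration appears within a constant number of oracle calls, and it leaves the arrival time in an additive term. Three features make late arrivals harder.

1. An evicted model loses its training, so an old challenger can be assessed accurately only in a long, uninterrupted run.
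2. A new challenger may be far better than the champion, so it cannot wait for long runs to finish.
3. Every successful test brings in more challengers.

What is the best guarantee that any scheduler can give from the moment the optimal configuration arrives?

### 1.1 What we do

Section 2 defines regret after arrival. We fix ChaCha's rule for promoting a champion and calling the oracle. The choice of live models, and of the one that predicts, is left free.

Section 3 gives a deterministic scheduler for $b=2$. Section 4 shows that it attains a bound with the exponents of (1), with $T$ replaced by the time since arrival (Theorem 1). No assumption on the number of earlier oracle calls is needed.

Theorem 2 is the lower bound. For fixed $b$, any guarantee that fails with probability below $1/T$ and has first term $\tilde O(\kappa^*n^p)$ needs a second term $\tilde\Omega((\bar\kappa n)^{1/(2-p)})$. Thus both the exponent and the dependence on the champions' complexity are necessary. The instances, described in Section 5, use withdrawals to keep the pool at $O(b\log T)$ challengers.

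Proposition 2 locates the source of this cost. With $b\ge3$, the second term can be removed if we accept an additive term proportional to the arrival time, as the original analysis does. It can also be removed if models may be saved, or if $b\ge\lceil\log_2T\rceil+3$.

### 1.2 Related work

The closest work is Wu et al. (2021). We use their observation that certified improvements telescope, which limits the number of promotions. They show that the resulting inequality for phase lengths is tight by giving a numerical sequence. They do not give a hard instance or a lower bound for other schedulers. We know of no earlier tight bound on regret after arrival in their setting, and our proofs do not rely on (1).

Agarwal et al. (2011) study model selection under a total computation budget. Cella et al. (2020) and Latypov et al. (2025) allocate training among a fixed set of learners that retain their states. Abraham et al. (2026) treat configurations proposed by an oracle as bandit arms. Regret measured from an expert's entry time is standard for specialists and growing expert sets (Freund et al., 1997; Mourtada and Maillard, 2017), where all current experts are observed.

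Losing progress on eviction is the kill-and-restart model of scheduling (Shmoys et al., 1995; Jäger et al., 2023; Geng et al., 2025). Blocking all machines with nested jobs is a known device in scheduling lower bounds (Epstein and van Stee, 2006; Saha, 2013). In those problems the adversary chooses release times. Here releases occur only at promotions, whose timing the scheduler influences, and each promotion uses up part of a bounded loss range. That restriction produces the exponent $1/(2-p)$. We also borrow rate-monotonic priorities from Liu and Layland (1973), and use dyadic interval covers as in Daniely et al. (2015).

## 2 Learning Setting

Fix a horizon $T\ge4$, a budget $b\ge2$ and $p\in(0,1)$. Write $q=1-p$ and $h=\lceil\log_2T\rceil$. The notation $\tilde O$ hides constants depending on $p$ and polylogarithmic factors in $T/\delta$, where $\delta$ is the failure probability.

**Learners.** Examples are i.i.d. and losses lie in $[0,1]$. Configuration $c$ has a known complexity $\kappa_c\ge1$ and an unknown best-in-class risk $L_c^*$. A *model* is a running copy of a configuration. It has *age* $k$ in its $k$-th round. Let $L(k)$ be the risk of the predictor it uses in that round. Let $P(k)$ be its progressive validation loss, the average of its first $k$ losses.

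We assume that for each $\delta'\le1/e$, with probability at least $1-\delta'$,

$$\max\{|P(k)-L_c^*|,\ L(k)-L_c^*\}\le\kappa_c\ln(k/\delta')\,k^{-q}\quad\text{for all }k.\tag{2}$$

Wu et al. assume the bound on $P$. Their regret proof also uses a bound of this kind on $L$.

**Protocol.** One live model is the *champion*. The pool initially holds the oracle's proposals for the initial champion. In each round a possibly randomized *scheduler* chooses at most $b$ live models, including the champion, and selects one of them to predict. All live models then train on the new example.

The scheduler may start a copy of any configuration proposed so far. It can remember all observations, but an evicted model is lost. Apart from names, complexities and the pool, it learns about configurations only by running them.

For a parameter $\Lambda\ge2$, define the width $\epsilon_c(k)=\Lambda\kappa_ck^{-q}$. At the end of a round, every other live model $c$ is compared with the champion $C$ using ChaCha's Better test,

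$$P_c+\epsilon_c<P_C-2\epsilon_C,\tag{3}$$

with each model at its current age. If some model passes, one such model is promoted. It keeps its training and leaves the pool, and the oracle is called on it. Promotion is mandatory, as in ChaCha. Otherwise a scheduler could avoid all regret after arrival by never calling the oracle.

**The pool.** An oracle call may add configurations and withdraw suboptimal ones. The pool never has more than $K$ members.

Withdrawals are our change to the original pool, which is pruned only by the Worse test. Under that rule a scheduler could loosen its own guarantee by letting the pool grow. With withdrawals, $K$ can be a property of the instance. The lower bound uses them. The upper bounds hold under either kind of pruning, as long as $K$ bounds the pool.

**Regret after arrival.** Let $c^*$ minimize $L_c^*$ and differ from the initial champion. Write $L^*=L^*_{c^*}$ and $\kappa^*=\kappa_{c^*}$. Let $a$ be the first round in which $c^*$ is in the pool, and let $\hat L_t$ be the risk of the predictor selected in round $t$. For $a+n-1\le T$, define

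$$R(n)=\sum_{t=a}^{a+n-1}(\hat L_t-L^*).$$

Let $\bar\kappa$ be the largest complexity of a champion other than $c^*$ up to round $a+n-1$.

For the upper bounds we set $\Lambda=2\ln(bT^2/\delta)$. At most $bT$ models are started, and each decision to train is made before the example is seen. By (2) and a union bound, the following event $\mathcal G$ has probability at least $1-\delta$: every model, at every age it reaches, satisfies

$$|P(k)-L_c^*|\le\epsilon_c(k)/2,\qquad L(k)\le L_c^*+\epsilon_c(k)/2 .$$

## 3 Method

Our scheduler uses two slots and always predicts with the champion. The second slot runs trials of challengers, one at a time.

### 3.1 Trials

Let $\hat\kappa$ be the largest complexity of a champion so far. For an accuracy $\Delta\in\{1,\frac12,\frac14,\dots\}$, put

$$N(x,\Delta)=\lceil(\Lambda x/\Delta)^{1/q}\rceil .$$

A model of complexity $x$ has width at most $\Delta$ from this age on. The *trial* $(c,\Delta)$ has

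$$\mathrm{length}=\max\{N(\kappa_c,\Delta),\,N(\hat\kappa,\Delta)\},\qquad \mathrm{key}=\max\{N(\kappa_c,\Delta),\,N(\hat\kappa,\Delta)/\Delta\}.$$

The length is at most the key, and both can only increase with time.

A trial reserves the second slot for its length. A fresh copy of $c$ runs during the last $N(\kappa_c,\Delta)$ of those rounds, and the slot is empty before that. This wait lets the champion's width shrink to $\Delta$ without allowing promotions for gains much smaller than $\Delta$.

If $c$ is promoted, the trial ends at once and is *successful*. A trial is *pending* if $c$ is in the pool and the trial has not been started.

### 3.2 Choosing the next trial

The *scales* are $s=1,2,4,\dots,2^h$. Each scale is opened periodically and tries to finish all trials with key at most $s$. Smaller scales have priority.

> **Algorithm 1**
>
> **Inputs:** $T$, $K$, $p$, $\Lambda$. Set $G=4K(h+9)$ and $\rho=(h+1)G+2$. All scales start closed.
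>
> For $t=1,\dots,T$:
>
> 1. Open every scale $s$ for which $\rho s$ divides $t$.
> 2. If no trial is in progress:
>    - Close every scale $s$ for which no pending trial has key at most $s$.
>    - If a scale remains open, let $s$ be the smallest one. Start a shortest pending trial among those with key at most $s$, and *charge* it to $s$.
> 3. Predict with the champion, train the live models, and apply test (3).

## 4 Theory

Full proofs are in Appendix A. Let $V_t=L_C^*+\epsilon_C/2$, evaluated for the champion of round $t$ at its age in that round.

**Lemma 1.** *On $\mathcal G$, the following hold for every scheduler.*

***Claim 1.*** *If $c$ replaces $C$ at age $k$, then $L_c^*+\epsilon_c(k)/2<L_C^*$.*

***Claim 2.*** *$V_t$ is nonincreasing and bounds the champion's risk in round $t$.*

***Claim 3.*** *If $c$ fails test (3) in round $t$ and both widths are at most $\Delta$, then $V_t\le L_c^*+\frac92\Delta$.*

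**Proposition 1.** *Run Algorithm 1 and assume $\mathcal G$. Let $s$ be a scale and let $a+2\rho s\le t\le T$. Suppose that $c^*$ has not been promoted before round $t$, and that $(c^*,\Delta)$ has key at most $s$ in round $t$. Then this trial was completed before round $t$.*

**Proof intuition of Proposition 1.** The danger is that promotions keep adding trials ahead of $(c^*,\Delta)$. Because shorter trials go first, the work a scale does between two promotions is at most $4K$ times the length of the trial that succeeds. With at most $h$ exceptions, a successful trial with key at most $s$ and accuracy $\Delta'$ has length $O(s\Delta')$. It also lowers the champion's best-in-class risk by $\Omega(\Delta')$. The total work is therefore $\tilde O(Ks)$, however many promotions occur.

**Theorem 1 (upper bound).** *In the setting of Section 2 with $b=2$, let $\Gamma=\Lambda(8\rho)^{1-p}=\tilde O(K^{1-p})$. With probability at least $1-\delta$, Algorithm 1 satisfies*

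$$R(n)\le\frac{10}{p}\,\Gamma\kappa^*n^p+18\,(\Gamma\bar\kappa n)^{1/(2-p)}\qquad\text{for all }n\le T-a+1 .$$

For the lower bound, let $A\ge1$ be the factor allowed on the first term, and let $\kappa\ge1$. Define

$$r=\lceil(4A)^{1/q}\rceil,\quad \sigma=3hr,\quad \lambda=\lceil(5\Lambda/p)^{1/q}\rceil,\quad m=\lceil(4\kappa T)^{1/(2-p)}\rceil,\quad w=\lfloor T/\sigma^{b-1}\rfloor .$$

**Theorem 2 (lower bound).** *Let $b\ge2$ and $\Lambda\ge2$, and suppose $w\ge r\lambda^2m$. For every scheduler in the setting of Section 2, there are an instance with $K\le bh$ and $\bar\kappa=\kappa$, and an integer $n\ge w$, with the following property. With probability at least $1/T$, we have $a+n-1\le T$ and*

$$R(n)>A\kappa^*n^p+\frac{p^2}{320\,\Lambda\,\sigma^{(b-1)/2}}\,(\bar\kappa n)^{1/(2-p)} .$$

*For a deterministic scheduler this holds with probability one.*

**Proof intuition of Theorem 2.** The oracle offers a chain of improvements. Each has size about $\kappa m^{-q}$ and takes more than $m$ rounds to certify. Our choice of $m$ fits $T/m$ of them into the loss range, so the chain cannot be exhausted.

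Every promotion also releases decoys, any of which might be optimal. If the scheduler keeps promoting and tests each decoy in time, the tests nest until they fill every slot. It must therefore neglect a decoy or stop promoting for $w$ rounds. Neglect causes linear regret if the decoy is optimal. Stopping costs about $w\kappa m^{-q}$ if the next member of the chain is optimal.

**Remark 1 (tightness).** Fix $p$, let $A$ and $\Lambda$ be polylogarithmic in $T$, and let $\kappa\le T^{1-p-\gamma}$ for a fixed $\gamma>0$. For fixed $b$, the hypothesis of Theorem 2 holds for large $T$, and the two theorems match up to polylogarithmic factors.

If $b=o(\log T/\log\log T)$, then $\sigma^{b-1}=T^{o(1)}$ and $n=T^{1-o(1)}$. Taking $\kappa=1$ rules out, at failure probability below $1/T$, every guarantee

$$R(n)\le\mathrm{poly}(K,\log T)\,\big(\kappa^*n^p+g(\bar\kappa)\,n^\alpha\big)$$

with $\alpha<1/(2-p)$, whatever the function $g$.

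**Remark 2 (scope).** The hard instance may have $\kappa^*\gg\bar\kappa$, so the form of the first term matters. For randomized schedulers, the theorem concerns guarantees with polylogarithmic dependence on $1/\delta$, such as (1). It does not determine expected regret. Its proof also covers widths whose factor varies over time within $[1,\Lambda]$, as ChaCha's logarithmic factor does.

**Proposition 2 (removing the second term).** *In each case below, some scheduler satisfies $R(n)=O(\Lambda K^{1-p}\kappa^*n^p/p)$ for all $n$, with probability at least $1-\delta$:*

1. *$b\ge3$, and an additional term $O(a)$ is allowed;*
2. *$b\ge3$, and models may be paused and resumed;*
3. *$b\ge h+3$.*

In particular, three live models give ordinary regret $\tilde O(K^{1-p}\kappa^*T^p)$ when $c^*$ is in the initial pool.

## 5 Hard Instances

Every example has the same input and label $0$, and the loss is absolute error. The class of $c$ consists of the constants in $[L_c^*,1]$. A learner is specified by its prediction at each age, which is also its loss and its risk.

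**The chain.** Put $M=\lceil T/m\rceil$ and $\Delta=p\kappa m^{-q}$. Since $m\le T$ and $m^{1+q}\ge4\kappa T$,

$$M\Delta\le 2p\kappa T/m^{1+q}\le1/2 .$$

Configurations $e_0,\dots,e_M$ have complexity $\kappa$ and $L^*_{e_i}=1-i\Delta\ge1/2$. The initial champion $e_0$ always has loss $1$. For $i\ge1$, the loss of $e_i$ at age $k$ is

$$1-i\Delta+\Delta\min\{1,(m/k)^q\}.$$

Its excess over $L^*_{e_i}$ is at most $p\kappa k^{-q}$. Since $\sum_{j\le k}j^{-q}\le k^p/p$, the average excess is at most $\kappa k^{-q}$, and (2) holds.

**The decoys.** A *block* is a set $\{u2^v,\dots,(u+1)2^v-1\}$, for integers $u\ge0$ and $0\le v<h$, that meets $\{0,\dots,M-1\}$. Put $m_j=w\sigma^{j-1}$ for $1\le j\le b$, so that $m_b\le T$.

For each level $j\in\{1,\dots,b-1\}$ and each block $D$, there is a decoy $d_{j,D}$. It has complexity $m_j^q$. Its loss at every age and its best-in-class risk both equal $1$.

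**The oracle.** *Stage $i$* consists of the rounds in which $e_i$ is champion. For $i<M$, the pool in stage $i$ is

$$\{e_{i+1}\}\cup\{d_{j,D}:1\le j\le b-1,\ i\in D\}.$$

This pool depends only on the champion and has $1+(b-1)h$ members. We use blocks of all sizes because the scheduler controls how long the stages last. This completes the *reference instance*.

**The variants.** Each configuration other than $e_0$ has a variant instance in which it is optimal.

- For $e_{i+1}$, delete the later members of the chain. The oracle makes no further proposals once $e_{i+1}$ is promoted.
- For $d_{j,D}$, change its loss to $0$ at ages above $m_j$, set its best-in-class risk to $0$, and never withdraw it. The oracle makes no further proposals once it is promoted. Its progressive validation loss is $\min\{1,m_j/k\}\le m_j^qk^{-q}$, so (2) still holds.

Every variant has pool size at most $2+(b-1)h\le bh$.

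## 6 Conclusion

The term with exponent $1/(2-p)$ in ChaCha's bound can be removed when the optimal configuration is available from the start. Suppose instead that a high-probability guarantee must apply from any arrival time and retain its first term. In the model of Section 2, that exponent is then optimal. Two live models attain it, and $o(\log T/\log\log T)$ live models cannot improve it. We leave open the best joint dependence on $K$ and $b$, the optimal expected regret, and whether the lower bound holds for standard linear learners.

## A Proof details

### Proof of Lemma 1

If (3) holds, then

$$L_c^*+\epsilon_c/2\le P_c+\epsilon_c<P_C-2\epsilon_C\le L_C^*,$$

which is Claim 1.

Widths decrease with age, so $V_t$ does not increase between promotions. By Claim 1 it does not increase at a promotion either. It bounds the champion's risk by the definition of $\mathcal G$. This proves Claim 2.

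If (3) fails, then

$$L_C^*-\tfrac52\epsilon_C\le P_C-2\epsilon_C\le P_c+\epsilon_c\le L_c^*+\tfrac32\epsilon_c .$$

Hence $V_t\le L_c^*+3\epsilon_C+\frac32\epsilon_c$, which gives Claim 3. ∎

### Proof of Proposition 1

For a trial that has been started, length and key refer to their values at its start. The time it occupies is at most its length.

**Step 1. For every scale $s$, the successful trials with key at most $s$ have total length at most $(h+8)s$.**

Suppose $(c,\Delta')$ succeeds at age $k$. Then $k\le N(\kappa_c,\Delta')\le2(\Lambda\kappa_c/\Delta')^{1/q}$, so $\epsilon_c(k)\ge\Delta'/2$. By Claim 1, the champion's best-in-class risk falls by at least $\Delta'/4$. The accuracies of all successful trials therefore sum to at most $4$.

Claim 1 also gives $\epsilon_c(k)<2$, and hence $\kappa_c\le T^q$. As $\hat\kappa\ge1$, at most $h$ successful trials have $\kappa_c>2^q\hat\kappa$. Those with key at most $s$ contribute at most $hs$ in total.

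Every other successful trial with key at most $s$ has length at most

$$N(2^q\hat\kappa,\Delta')\le2N(\hat\kappa,\Delta')\le2\Delta's .$$

These contribute at most $8s$.

**Step 2. In any interval throughout which $s$ is open, the trials started and charged to $s$ have total length at most $Gs$.**

Every trial started in the interval is charged to a scale at most $s$, so its key is at most $s$. Split the sequence of these trials after each success. Within one piece, $\hat\kappa$ is constant and no trial becomes newly pending.

For a fixed configuration, the lengths before rounding are at least $1$ and grow by a factor $2^{1/q}\ge2$ each time the accuracy is halved. Its trials of length at most $x$ therefore have total length at most $4x$.

Suppose a piece ends in a successful trial of length $x$. That trial had key at most $s$ and was pending at every choice made in the piece. So each trial charged to $s$ in the piece has length at most $x$, and their total is at most $4Kx$.

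A final piece without a success contributes at most $4Ks$. By Step 1, the sum over all pieces is at most $4K(h+9)s=Gs$.

**Step 3. The deadline.**

Suppose $(c^*,\Delta)$ is not completed before round $t$. Then it is pending, with key at most $s$, whenever the algorithm has no trial in progress during $[a,t)$.

Every trial started in $[a,t)$ has length at most $s$. For a trial charged to a scale below $s$, this follows from its key. For any other trial it follows from the shortest-first rule. No earlier trial continues into round $a$, because either $a=1$ or round $a-1$ ended in a promotion.

Let $t_0$ be the multiple of $\rho s$ in $[a,a+\rho s)$, and let $I=[t_0,t_0+\rho s)\subseteq[a,t)$. Scale $s$ opens at $t_0$ and cannot close during $I$. Hence every round of $I$ belongs to a trial. At most $s$ of these rounds belong to a trial started before $t_0$. The rest belong to trials started in $I$ and charged to scales $s'\le s$.

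For each such $s'$, the interval $I$ consists of $s/s'$ periods of length $\rho s'$. In each period, $s'$ is open only on an initial segment. By Step 2, the trials started in $I$ and charged to $s'$ have total length at most $(s/s')Gs'=Gs$.

There are at most $h+1$ scales, so $\rho s\le s+(h+1)Gs$. This contradicts the definition of $\rho$. ∎

### Proof of Theorem 1

Assume $\mathcal G$. For $i\ge1$, put

$$\psi(i)=\Gamma\kappa^*i^{-q}+(\Gamma\bar\kappa\,i^{-q})^{1/(1+q)} .$$

Consider a round $a+i$, with $1\le i<n$, before which $c^*$ has not been promoted. We show that its regret is at most $9\psi(i)$. This is immediate if $\psi(i)>1$.

Otherwise $i\ge8\rho$. Choose an accuracy $\Delta\le1$ in $[\psi(i),2\psi(i)]$. Let $s$ be the largest scale with $2\rho s\le i$, so that $s>i/(4\rho)$. Using $\Gamma=\Lambda(8\rho)^q$ and $\hat\kappa\le\bar\kappa$, we get

$$N(\kappa^*,\Delta)\le2(\Lambda\kappa^*/\Delta)^{1/q}\le\frac i{4\rho},\qquad 
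\frac{N(\hat\kappa,\Delta)}\Delta\le2\Big(\frac{\Lambda\bar\kappa}{\Delta^{1+q}}\Big)^{1/q}\le\frac i{4\rho}.$$

Thus $(c^*,\Delta)$ has key at most $s$. By Proposition 1 it has been completed, and it was unsuccessful.

In its last round the challenger had age $N(\kappa^*,\Delta)$, and the champion had been live for the whole trial. Both widths were therefore at most $\Delta$. Claims 2 and 3 bound the regret in round $a+i$ by $\frac92\Delta\le9\psi(i)$.

Once $c^*$ is promoted, Claim 1 shows that it remains champion. Its model was started no earlier than round $a$, so the rounds in which it is champion contribute at most

$$\sum_{k\le n}\epsilon_{c^*}(k)/2\le\Lambda\kappa^*n^p/(2p).$$

Round $a$ contributes at most $1$. Finally,

$$\sum_{i\le n}\psi(i)\le\Gamma\kappa^*n^p/p+2(\Gamma\bar\kappa n)^{1/(1+q)} .$$

Adding these bounds, with $\Gamma\ge\Lambda\ge2$ and $1+q=2-p$, proves the theorem. ∎

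### Proof of Theorem 2

Run the scheduler on the reference instance of Section 5.

**Step 1. When promotions occur.**

In the reference instance and all variants, $0\le P(k)-L_c^*\le\kappa_ck^{-q}$. So (3) implies $P_c<L_C^*$. In particular, a decoy with constant loss $1$ is never promoted, and $\bar\kappa=\kappa$ in every variant.

In stage $i$ of the reference instance, only a copy of $e_{i+1}$ with age above $m$ can satisfy $P_c<L_C^*$. This configuration is first available at the start of stage $i$. Every completed stage therefore lasts more than $m$ rounds. Since $Mm\ge T$, all rounds lie in stages $0,\dots,M-1$.

Conversely, suppose that the champion $C=e_i$ and a copy $c$ of $e_{i+1}$ both have age at least $\lambda m$. Then

$$P_c+\epsilon_c+2\epsilon_C\le L^*_{e_{i+1}}+(1+3\Lambda)\kappa(\lambda m)^{-q}<L^*_{e_{i+1}}+\Delta\le P_C ,\tag{4}$$

so a promotion occurs in that round.

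**Step 2. Some configuration is always neglected.**

Call $e_{i+1}$ *neglected* if stage $i$ contains more than $w$ rounds. Call $d_{j,D}$ *neglected* if the stages indexed by $D$ together contain at least $rm_j$ rounds, and no copy of $d_{j,D}$ reaches age $m_j+1$ in the first $rm_j$ of them.

Suppose that in some execution nothing is neglected. We claim that, for $1\le j\le b-1$, every interval $I\subseteq[1,T]$ of at least $m_{j+1}$ rounds contains $m_j+1$ consecutive rounds in which a level-$j$ decoy is live.

Each stage has at most $w$ rounds. The stages lying entirely inside $I$ therefore cover at least

$$m_{j+1}-2w\ge(\sigma-2)m_j\ge2hr\,m_j$$

rounds. Their indices form an interval of integers. Its dyadic decomposition uses at most two blocks of each size, and so at most $2h$ blocks. For one of these blocks $D$, the corresponding stages cover at least $rm_j$ rounds.

Since $d_{j,D}$ is not neglected, a copy reaches age $m_j+1$ during those stages. It was also started during them, because $d_{j,D}$ had not been proposed earlier. This proves the claim.

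Apply the claim to $[1,T]$ with $j=b-1$, then to the resulting interval with $j=b-2$, and continue down to $j=1$. We obtain $m_1+1=w+1$ consecutive rounds in which decoys of all $b-1$ levels are live. Together with the champion, they fill every slot. No promotion occurs in these rounds, so they all lie in one stage. That stage has more than $w$ rounds, a contradiction.

**Step 3. Choosing the instance.**

At most $M+(b-1)hM\le bhM$ configurations can be neglected. We have $m^2\ge T\ge\sigma^{b-1}m$, so $m\ge\sigma^{b-1}\ge2bh$. Hence $bhM\le2bhT/m\le T$.

By Step 2, some fixed configuration is neglected with probability at least $1/T$. For a deterministic scheduler, we may take this probability to be one. Use the variant in which that configuration is $c^*$, and run the scheduler on the variant and the reference instance with the same internal randomness.

Put $\eta=\Delta/(4\lambda^q)\le1/4$. We show that whenever $c^*$ is neglected in the reference run, the variant run satisfies

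$$R(n)\ge A\kappa^*n^p+\eta n\tag{5}$$

for a value $n\ge w$ determined by $c^*$. In both cases below, the definition of neglect ensures that the $n$ rounds lie within the horizon.

*Case $c^*=e_{i+1}$.* Take $n=w$. The runs agree until $e_{i+1}$ is promoted, and $a$ is the first round of stage $i$.

In rounds $\lambda m,\dots,w$ of this stage, the champion has age at least $\lambda m$ and no promotion occurs. By (4), every live copy of $e_{i+1}$ then has age below $\lambda m$, and hence excess risk at least $\Delta\lambda^{-q}$. Every other model has excess risk at least $\Delta$.

There are at least $w/2$ such rounds, and regret is nonnegative in all rounds. So $R(w)\ge2\eta w$. Also, $w\ge r\lambda^2m$ gives $(w/m)^q\ge4A\lambda^q/p$, which is equivalent to $A\kappa w^p\le\eta w$. This proves (5).

*Case $c^*=d_{j,D}$.* Take $n=rm_j$. The instances differ only at ages of $c^*$ above $m_j$ and after the stages indexed by $D$. When $c^*$ is neglected, neither difference appears by round $a+n-1$, so the runs agree up to that round.

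Every live model in these rounds has risk at least $1/2$, whereas $L^*=0$. Hence $R(n)\ge n/2$. Since $A\kappa^*n^p=Ar^{-q}n\le n/4$ and $\eta\le1/4$, inequality (5) follows.

**Step 4. The size of $\eta n$.**

The definitions give $m^q\le4(\kappa T)^{q/(1+q)}$ and $\lambda^q\le10\Lambda/p$. Therefore

$$\eta n\ge\frac{p^2}{160\Lambda}\,(\kappa n)^{1/(1+q)}\Big(\frac nT\Big)^{q/(1+q)} .$$

We have $n/T\ge1/(2\sigma^{b-1})$ and $q/(1+q)<1/2$, so the last factor exceeds $\frac12\sigma^{-(b-1)/2}$. Substituting into (5) completes the proof. ∎

### Proof of Proposition 2

Assume $\mathcal G$. Besides the champion, keep live the model that has attained the smallest value of $P+\epsilon$ so far, and predict with it. In round $1$, predict with the champion.

A value of $P+\epsilon$ attained by a model bounds all its later risks. Hence, once any copy of $c^*$ has reached age $k$, the regret in every later round is at most $\frac32\epsilon_{c^*}(k)$.

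The other $b-2$ slots run sweeps. A *$k$-sweep* lasts $Kk$ rounds and gives $k$ consecutive rounds to each configuration that is in the pool when the sweep starts.

- In case 1, one slot runs $k$-sweeps for $k=1,2,4,\dots$ in turn.
- In case 2, one slot repeats $1$-sweeps, resuming the same model of each configuration.
- In case 3, slot $j$ repeats $2^j$-sweeps, for $j=0,\dots,h$.

Suppose $c^*$ stays in the pool for its first $i\ge4K$ rounds. In case 1, suppose also that $i\ge8a$. Let $k$ be the largest power of two with $2Kk\le i$, so that $k>i/(4K)$.

In case 1, the $k$-sweep starts in round $K(k-1)+1>i/8\ge a$ and ends by round $i$. In case 2, the $i$ rounds contain at least $k$ complete sweeps. In case 3, they contain a complete $k$-sweep. In every case a copy of $c^*$ reaches age $k$ within these rounds.

If instead $c^*$ is promoted within those $i$ rounds, it remains champion and reaches age $i$ within $2i$ rounds of arrival.

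In both situations, the regret per round from round $a+2i$ on is $O(\Lambda\kappa^*(K/i)^q)$. For $1\le i<4K$ the same bound holds because losses are at most $1$. Summing over rounds gives $O(\Lambda K^q\kappa^*n^p/p)$. In case 1, the first $16a$ rounds add $O(a)$. ∎
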